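# How Many Features Does a Kernel Channel Decoder Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor decoding with a learned kernel is considered for a white Gaussian noise channel with an unknown smooth non-linearity on $\mathbb R^d$, $d\ge2$. The decoder models the non-linearity by a linear combination of $D$ fixed features, and the codebook is chosen without knowing the non-linearity. The rate lost to this restriction is determined up to an additive constant. For the linear kernel and non-linearities with two bounded derivatives, the loss is $d\log\log\mathrm{SNR}$. For polynomial kernels of degree at least $k$ and non-linearities with $k+1$ bounded derivatives, it is $\log_+\big((\log\mathrm{SNR})^{d/k}/D\big)$. No feature map that is regular near the noise scale does better. Thus, on the order of $(\log\mathrm{SNR})^{d/k}$ such features are necessary and sufficient for a bounded gap to capacity, although fitting the channel to within the noise level takes polynomially many in the SNR. The converse holds for all codebooks. For the Kerr non-linearity, the best linear kernel is shown to attain $\log\mathrm{SNR}-\log\log\mathrm{SNR}+O(1)$.

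## I. Introduction

A learned decoder is selected from a restricted class, and part of its error is due to the class itself. Tsvieli and Weinberger [1] studied the channel $Y=f(X)+\sigma W$, with unknown non-linear $f$ and white Gaussian noise. Their decoders choose the codeword $x$ for which $Hx$ is nearest to the output, where the matrix $H$, called a *linear kernel*, is learned. They bounded the generalization error and the optimization error of a maximum margin rule for learning $H$. They did not bound the approximation error, and suggested reducing it by mapping the codewords to a feature space.

This paper asks how much rate such a class gives up, and how many features it takes to recover that rate.

### A. The Approximation Error of a Decoder Class

The usual analysis treats the modeling error as additional noise. At high signal-to-noise ratio (SNR) this is costly. A linear function fits a general smooth $f$ to within $\sigma$ only on a ball of radius about $\sqrt\sigma$, and signaling in that ball attains half of the capacity. Fitting a function with $k+1$ bounded derivatives over the entire input set takes about $\sigma^{-d/(k+1)}$ features.

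With a suitable codebook, much less is needed. Let $q$ be the decoder's model of $f$, and let $f'$ and $q'$ be the Jacobians. We show that the relevant quantity is the distance of $f'(x)^Tq'(x)$ from the symmetric positive semidefinite matrices. That distance has to be of order $1/\log\mathrm{SNR}$, and it need not be any smaller.

### B. Contributions

Sec. II defines the capacity of a class of kernel decoders. Sec. III states an achievability bound and a converse in terms of the distance just described. Sec. IV contains the main result, Theorem 5: with $D$ polynomial features, the capacity is

$$\frac d2\log\mathrm{SNR}-\log_+\frac{(\log\mathrm{SNR})^{d/k}}{D}+O(1),$$

and no regular feature map of the same dimension attains more. That section also characterizes when a fixed decoder has a bounded gap to capacity, and solves the Kerr channel. Sec. V lists what remains open. The proofs appear in the appendices.

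### C. Other Related Work

The bounds in [1], [2] concern the statistical cost of learning within a decoder class. The cost of the class itself is a mismatched decoding problem [3], [4].

For non-linear distortion, achievable rates with Gaussian codebooks were found in [5], and were improved by output processing in [6]. With a linear model, the distortion acts in those rates as additional noise. The LM rate of constant-composition codes was computed numerically for rotated constellations in [7], and general upper bounds on mismatch capacity appear in [8]. We are not aware of an earlier result that determines even the pre-log for the decoder classes considered here.

The proofs borrow several ideas.

- Superposition codes are known to improve on the LM rate [9], [10]. Our code is of this kind, with about $\log\mathrm{SNR}$ layers. The layers are formed by the random ball carving used for non-linear Dvoretzky theorems [11], [12].
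- The converse uses the Moreau envelope and Minty's change of variables [13], [14], together with de Bruijn's identity and Hardy's inequality.
- A geometric relative of the converse is the fact that a vector field with non-zero curl can agree with a Lipschitz gradient field only on a null set, which may nevertheless have nearly full dimension [15], [16].

## II. Problem Formulation

### A. Notation Conventions

Logarithms are natural, and $\log_+=\max\{\log,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{\rm op}$ is the operator norm. The cone of symmetric positive semidefinite matrices is $\mathbb S_+$, and $\operatorname{dist}(A,\mathbb S_+)$ is the Frobenius distance of a square matrix from it. Entropy, differential entropy and mutual information are denoted by $\mathsf H$, $\mathsf h$ and $\mathsf I$. Boldface letters denote blocks $\boldsymbol x=(x_1,\dots,x_n)$ with $x_t\in\mathbb R^d$, and maps act on blocks symbol by symbol.

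The input set $\mathcal X$ is the closed unit ball of $\mathbb R^d$, $d\ge2$. An *$r$-cell* is a non-empty intersection of $\mathcal X$ with a half-open cube of the grid $r\mathbb Z^d$. The $r$-cell containing $x$ is $[x]_r$. We set

$$\mathrm{SNR}\triangleq\sigma^{-2},\qquad L\triangleq\log(1/\sigma).$$

The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend only on $d$ and on the parameters $k,\Lambda,K,\gamma$ introduced below. Throughout, $\sigma$ is smaller than such a constant.

### B. Channel Model and Decoder Class

The channel is

$$Y_t=f(X_t)+\sigma W_t,\qquad t=1,\dots,n,$$

where $X_t\in\mathcal X$ and the $W_t$ are independent standard Gaussian vectors. Fix $\Lambda\ge2$ and an integer $k\ge1$. The class $\mathcal F_k$ consists of the $C^{k+1}$ maps $f:\mathcal X\to\mathbb R^d$ whose partial derivatives of orders $1,\dots,k+1$ are bounded by $\Lambda$, and which satisfy $\|f'(x)^{-1}\|_{\rm op}\le\Lambda$.

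A codebook $\mathcal C\subset\mathcal X^n$ has rate $R=\frac1n\log|\mathcal C|$. Given a model $q:\mathcal X\to\mathbb R^d$, the decoder outputs

$$\arg\min_{\boldsymbol x\in\mathcal C}\ \sum_{t=1}^n\|Y_t-q(x_t)\|^2 .$$

Ties count as errors. The average error probability is denoted by $p_{\mathcal C}(f,q)$. The mismatch capacity $\mathsf C(f,q)$ is the supremum of the rates at which it can tend to zero.

A *feature map* is a $C^1$ map $\psi:\mathcal X\to\mathbb R^D$, which may depend on $\sigma$. Its decoders are those with $q=H\psi$, $H\in\mathbb R^{d\times D}$. The linear kernel of [1] is $\psi_{\rm lin}(x)=x$. The polynomial kernel $\psi_p$ lists the $D=\binom{p+d}{d}$ monomials of degree at most $p$.

For a class $\mathcal F$, let $\mathsf C(\mathcal F,\psi)$ be the supremum of the rates of codebook sequences for which

$$\sup_{f\in\mathcal F}\ \inf_H\ p_{\mathcal C}(f,H\psi)\longrightarrow0 .$$

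Thus the codebook is fixed before the channel is known, while the kernel is learned perfectly.

The Shannon capacity of every $f\in\mathcal F_k$ is $dL+O(1)$. The upper bound holds because $f(\mathcal X)$ has bounded diameter. The lower bound follows from Proposition 2 below with $q=f$.

## III. Rate Bounds in Terms of the Defect

**Definition 1.** The *defect* of a model $q$ for the channel $f$ is

$$\rho_{f,q}(x)\triangleq\frac{\operatorname{dist}\big(f'(x)^Tq'(x),\mathbb S_+\big)}{\|q'(x)\|},$$

with $\rho_{f,q}(x)\triangleq1$ if $q'(x)=0$.

Note that $\rho_{f,q}\le d\Lambda$. For a non-zero linear kernel, the defect vanishes identically exactly when $H^Tf$ is the gradient of a convex function.

### A. Achievability

Let $E\subset\mathcal X$ have positive volume, and let $K\ge1$ and $\theta\in[0,1]$. Call a pair $(f,q)$ *admissible* if:

- on the convex hull of $E$, both $f'$ and $q'$ are bounded by $K$ and are $K$-Lipschitz;
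- for every $z\in E$ there is a symmetric $P(z)\succeq I/K$ with $\|f'(z)^Tq'(z)-P(z)\|\le\theta$.

**Proposition 2.** *There is a sequence of codebooks with asymptotic rate at least*

$$dL+\log\operatorname{vol}(E)-C(1+\theta L)$$

*such that, for every admissible pair, every codeword has error probability at most $e^{-n}$.*

These codebooks have a large margin in the sense of [1]. The noiseless output $f(\boldsymbol x)$ is at distance at least $\|\boldsymbol x-\tilde{\boldsymbol x}\|/(4K^2)$ from the decision boundary between the codewords $\boldsymbol x$ and $\tilde{\boldsymbol x}$.

### B. Converse

**Definition 3.** Let $\ell\triangleq\sigma^{3/4}$. An $\ell$-cell is *regular* for a $C^1$ model $q$ if

$$\|q'(x)-q'(\tilde x)\|\le\sigma^{1/4}\|q'(\tilde x)\|\qquad\text{for all }x,\tilde x\text{ in the cell}.$$

The model is *regular* if at most $\sigma^{1/4}\ell^{-d}$ cells are not regular. A feature map $\psi$ is regular if $H\psi$ is regular for every $H$.

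The condition concerns only scales close to that of the noise. It allows $q'$ to be singular, and it allows the size of $q'$ to vary arbitrarily over $\mathcal X$. The linear kernel is regular. So is $\psi_p$ for $p\le L$, by Lemma 9.

For a codebook, let $\bar X$ be a uniformly chosen symbol of a uniformly chosen codeword.

**Proposition 4.** *Let $f\in\mathcal F_1$ and let $q$ be regular. Every codebook, of any length, with $p_{\mathcal C}(f,q)\le\varepsilon\le\sqrt\sigma$ satisfies*

$$(1-\varepsilon)R\le dL-d\log L+\mathsf H\big([\bar X]_{1/L}\big)-cL\,\mathbb E\rho_{f,q}(\bar X)+C. \tag{1}$$

*Proof outline.* For Proposition 2, the codewords are grouped into clusters at every dyadic scale. Clusters of radius $r$ are separated by a gap of relative size about $\theta+r$, which costs about $\theta+r$ nats at that scale. Fixing a joint type then cancels the part of the modeling error that is common to a cluster.

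For Proposition 4, the map from the channel output to the decoded point $q(\boldsymbol x)$ is the gradient of a convex function. On the code, it agrees with a map whose Jacobian is not in $\mathbb S_+$. This forces the output distribution to have large Fisher information at every scale between $\sigma$ and $\ell$, and hence small entropy.

## IV. The Capacity of Kernel Decoders

### A. An Unknown Non-linearity

**Theorem 5.** *Let $d\ge2$ and $k\ge1$.*

1. *Every regular feature map $\psi$ of dimension $D$ satisfies*
$$\mathsf C(\mathcal F_k,\psi)\le dL-\log_+\frac{L^{d/k}}{D}+C.$$
2. *Uniformly over $p\ge k$, with $D=\binom{p+d}{d}$,*
$$\mathsf C(\mathcal F_k,\psi_p)=dL-\log_+\frac{L^{d/k}}{D}+O(1).$$
3. *The linear kernel satisfies*
$$\mathsf C(\mathcal F_1,\psi_{\rm lin})=\frac d2\log\mathrm{SNR}-d\log\log\mathrm{SNR}+O(1).$$

Up to a bounded total error, each doubling of the number of features is worth one bit, until $D$ reaches $(\log\mathrm{SNR})^{d/k}$.

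*Proof outline.* A polynomial of degree $p$ approximates $f'$ to within $O(1/L)$ on a ball of radius $pL^{-1/k}$, and Proposition 2 applies to that ball. For the converse, we place independent random shears in the cells that the codebook uses. A space of $D$ features cannot follow the shears in more than $O(D)$ cells. Hence either the entropy term in (1) is small or the defect term is large.

*Comparison to [1], [5].* The linear class of [1] attains the full pre-log, although its modeling error is far above the noise level. In contrast, at a fixed input power the Gaussian-codebook rate of [5] stays bounded as $\sigma\to0$ whenever the channel is non-linear.

*Learning the kernel.* The codebook for part 3 works for every $H$ within $O(1/L)$ of $f'(0)$. Such a kernel is obtained from $d+1$ pilot symbols. Send $0,e_1/L,\dots,e_d/L$, observe $Y_0,\dots,Y_d$, and let the $i$th column of $H$ be $L(Y_i-Y_0)$. The bias is $O(1/L)$, and the noise term exceeds $1/L$ with probability at most $\exp(-c/(\sigma^2L^4))$.

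### B. A Given Non-linearity

**Theorem 6.** *For all $f,q\in\mathcal F_1$,*

$$\log\int_{\mathcal X}e^{-CL\rho_{f,q}(x)}\,dx-C\ \le\ \mathsf C(f,q)-dL\ \le\ \log\int_{\mathcal X}e^{-cL\rho_{f,q}(x)}\,dx+C.$$

*In particular, the gap to Shannon capacity stays bounded as $\sigma\to0$ if and only if $f'(x)^Tq'(x)$ is symmetric positive definite on a set of positive volume.*

For example, an amplitude distortion $f(x)=g(\|x\|^2)x$ with a positive definite Jacobian costs only $O(1)$, even with $H=I$. An amplitude-dependent phase rotation costs more, whichever linear kernel is used.

**Theorem 7.** *Identify $\mathbb R^2$ with $\mathbb C$, and let $f(x)=xe^{\mathrm i\gamma|x|^2}$ with $\gamma\ne0$. Then, with all real $2\times2$ kernels allowed,*

$$\mathsf C(\{f\},\psi_{\rm lin})=\log\mathrm{SNR}-\log\log\mathrm{SNR}+O(1).$$

## V. Summary and Future Research

We determined, up to an additive constant, the rate attainable by kernel decoders as a function of the SNR and the number of features. Three questions remain.

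First, the converse requires regular features. Features that are rough at the noise scale are not covered.

Second, the kernel acts on each symbol separately. We have no converse for a general $nd\times nd$ kernel acting on the entire block.

Third, the codebooks are unstructured and require long blocks, because a joint type over many layers is fixed. An explicit construction of moderate length would make the result relevant to practice.

## Appendix A: Proofs for Section III

### A. Proof of Proposition 2

*Step 1 – a packing.* Let $\mathcal A$ be a maximal $\sigma$-separated subset of $E$, so that $|\mathcal A|\ge\operatorname{vol}(E)/(2\sigma)^d$. By separation, for every $\mu>0$ there is a finite $\Theta(\mu)$, depending only on $d$ and $\mu$, such that

$$\sum_{\tilde{\boldsymbol x}\in\mathcal A^n}e^{-\mu\|\boldsymbol x-\tilde{\boldsymbol x}\|^2/\sigma^2}\le\Theta(\mu)^n\qquad\text{for all }\boldsymbol x\in\mathcal A^n. \tag{2}$$

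Let $b\ge1$ be a constant, to be chosen in Step 5. By (2), at most $(e^{b^2}\Theta(1))^n$ points of $\mathcal A^n$ lie within $b\sigma\sqrt n$ of a given one. Greedy selection gives $\mathcal M\subset\mathcal A^n$ with all distances larger than $b\sigma\sqrt n$ and

$$\tfrac1n\log|\mathcal M|\ge dL+\log\operatorname{vol}(E)-C.$$

*Step 2 – clusters.* Let $r_i=2^{-i}$, and let $i_*$ be the least $i$ with $2r_i\le\sigma$. Put $\epsilon_i=C_1(\theta+r_i)$, where $C_1$ is chosen in Step 4. Define the symmetric convex set

$$\mathcal B_i=\Big\{\boldsymbol u:\ \sum_t\|u_t\|^2\le nr_i^2,\quad\sum_t\|u_t\|^4\le6nr_i^4\Big\}.$$

For $\boldsymbol u$ uniform in the ball of radius $r_i\sqrt n$,

$$\mathbb E\|u_t\|^4\le n^2r_i^4\,\frac{d(d+2)}{nd(nd+2)}\le3r_i^4 .$$

By Markov's inequality, $\mathcal B_i$ has at least half the volume of that ball.

For each $1\le i\le i_*$ independently, draw an i.i.d. sequence of centers, uniform in a ball that contains the $(1+\epsilon_i)r_i\sqrt n$-neighborhood of $\mathcal M$. Assign $\boldsymbol x\in\mathcal M$ to the first center $\boldsymbol o$ within distance $(1+\epsilon_i)r_i\sqrt n$, and *keep* it if $\boldsymbol x-\boldsymbol o\in\mathcal B_i$. This happens with probability at least $\frac12(1+\epsilon_i)^{-nd}$. The kept points with a common center form an *$i$-cluster*. The only $0$-cluster is $\mathcal M\subset\mathcal B_0$.

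Two points of one $i$-cluster differ by an element of $2\mathcal B_i$. In particular, the $i_*$-clusters are singletons. Points of different $i$-clusters satisfy

$$\|\boldsymbol x-\tilde{\boldsymbol x}\|\ge\epsilon_ir_i\sqrt n. \tag{3}$$

Indeed, the earlier of their two centers is within $r_i\sqrt n$ of one point, and farther than $(1+\epsilon_i)r_i\sqrt n$ from the other.

Fix a realization in which a fraction at least $2^{-i_*}\prod_i(1+\epsilon_i)^{-nd}$ of $\mathcal M$ is kept at all levels. The loss in rate is at most $d\sum_i\epsilon_i+o(1)\le C(1+\theta L)+o(1)$.

*Step 3 – a common type.* Choose a representative point in each cluster, and let $\boldsymbol z^{(i)}(\boldsymbol x)$ represent the $i$-cluster of $\boldsymbol x$. The joint type of

$$\big(\boldsymbol z^{(0)}(\boldsymbol x),\dots,\boldsymbol z^{(i_*-1)}(\boldsymbol x),\boldsymbol x\big)$$

takes polynomially many values in $n$. Among the points kept at all levels, let $\mathcal C$ consist of those with the most frequent type. This costs $o(1)$ in rate. The construction has not used $f$ or $q$.

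*Step 4 – the margin.* Fix an admissible pair and distinct $\boldsymbol x,\tilde{\boldsymbol x}\in\mathcal C$. There is an $i<i_*$ for which they share an $i$-cluster, with representative $\boldsymbol z$, but do not share an $(i+1)$-cluster. Define

$$\varphi(z,x)=\langle f(z),q(x)\rangle+\tfrac12(x-z)^TP(z)(x-z).$$

Equality of types gives

$$\|q(\boldsymbol x)\|=\|q(\tilde{\boldsymbol x})\|,\qquad\sum_t\varphi(z_t,x_t)=\sum_t\varphi(z_t,\tilde x_t). \tag{4}$$

For single symbols, let $\bar F$ be the average of $f'$ on the segment $[z,x]$, and let $\bar A$ be the average of $q'$ on $[\tilde x,x]$. Then

$$\begin{aligned}&\langle f(x),q(x)-q(\tilde x)\rangle-\varphi(z,x)+\varphi(z,\tilde x)\\&\qquad=\tfrac12(x-\tilde x)^TP(z)(x-\tilde x)+(x-z)^T\big(\bar F^T\bar A-P(z)\big)(x-\tilde x).\end{aligned}$$

By admissibility, the last term is bounded in absolute value by

$$\big(\theta\|x-z\|+C\|x-z\|^2+C\|\tilde x-z\|^2\big)\,\|x-\tilde x\|.$$

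Sum over $t$, and use (4), the Cauchy–Schwarz inequality, and $\boldsymbol x-\boldsymbol z,\ \tilde{\boldsymbol x}-\boldsymbol z\in2\mathcal B_i$. With $C_2$ depending only on $K$, this gives

$$\langle f(\boldsymbol x),q(\boldsymbol x)-q(\tilde{\boldsymbol x})\rangle\ge\frac{\|\boldsymbol x-\tilde{\boldsymbol x}\|^2}{2K}-C_2(\theta r_i+r_i^2)\sqrt n\,\|\boldsymbol x-\tilde{\boldsymbol x}\|.$$

By (3) at level $i+1$, we have $\|\boldsymbol x-\tilde{\boldsymbol x}\|\ge\frac{C_1}{4}(\theta r_i+r_i^2)\sqrt n$. The choice $C_1=16KC_2$ yields

$$\langle f(\boldsymbol x),q(\boldsymbol x)-q(\tilde{\boldsymbol x})\rangle\ge\frac{\|\boldsymbol x-\tilde{\boldsymbol x}\|^2}{4K}. \tag{5}$$

*Step 5 – the error probability.* By (4), $\tilde{\boldsymbol x}$ beats or ties the transmitted $\boldsymbol x$ only if $\langle f(\boldsymbol x)+\sigma\boldsymbol W,q(\boldsymbol x)-q(\tilde{\boldsymbol x})\rangle\le0$. Since $\|q(\boldsymbol x)-q(\tilde{\boldsymbol x})\|\le K\|\boldsymbol x-\tilde{\boldsymbol x}\|$, inequality (5) bounds the probability of this event by

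$$\exp\big(-2\mu\|\boldsymbol x-\tilde{\boldsymbol x}\|^2/\sigma^2\big),\qquad\mu=\frac1{64K^4}.$$

By (2), the sum over $\tilde{\boldsymbol x}\ne\boldsymbol x$ is at most $(e^{-\mu b^2}\Theta(\mu))^n$. This is at most $e^{-n}$ for a sufficiently large constant $b$. ∎

### B. Proof of Proposition 4

We use the following standard facts on the Moreau envelope [13]. Let $\phi$ be a finite convex function, let $\Omega\succ0$, and set

$$\Phi(\boldsymbol u)=\min_{\boldsymbol y}\Big\{\phi(\boldsymbol y)+\tfrac12(\boldsymbol u-\boldsymbol y)^T\Omega(\boldsymbol u-\boldsymbol y)\Big\}.$$

Then $\nabla\Phi$ is Lipschitz, and $0\preceq\nabla^2\Phi\preceq\Omega$ almost everywhere. Every value of $\nabla\Phi$ is a subgradient of $\phi$ at some point. Moreover,

$$\nabla\Phi(\boldsymbol y+\Omega^{-1}\boldsymbol v)=\boldsymbol v\qquad\text{whenever }\boldsymbol v\in\partial\phi(\boldsymbol y). \tag{6}$$

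*Step 1 – localization.* Fix a sequence of $n$ $\ell$-cells, and let $\mathcal C_0\ne\emptyset$ be the set of codewords whose symbols lie in these cells. In Steps 1–5, $\boldsymbol X$ is uniform on $\mathcal C_0$, and $\varepsilon_0$ is the error probability of the decoder restricted to $\mathcal C_0$.

Call a position $t$:

- *irregular*, if its cell is not regular;
- *dead*, if its cell is regular and $q'$ vanishes at a point of the cell, and hence on all of it;
- *live*, otherwise.

At a dead position $q(x_t)$ is constant over $\mathcal C_0$, so the restricted decoder ignores $Y_t$. We delete the dead positions from the output $\boldsymbol Y$ and from the vectors defined below. Let $n_0$ be the number of remaining positions.

For live $t$, pick a point $\bar x_t$ of the cell at which $\rho=\rho_{f,q}$ is at least half of its supremum over the cell. Set

$$w_t=4\Lambda\|q'(\bar x_t)\|,\quad F_t=f'(\bar x_t),\quad A_t=\frac{q'(\bar x_t)}{w_t},\quad B_t=A_t(F_t+A_t)^{-1}.$$

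For irregular $t$, set $w_t=(1+\max_{\mathcal X}\|q\|)/\sigma$. Let $\Omega=\operatorname{diag}(w_tI)$.

We claim that for live $t$,

$$\|B_t\|_{\rm op}\le\tfrac13,\qquad\delta_t\triangleq\operatorname{dist}(B_t,\mathbb S_+)\ge c\,\rho(\bar x_t). \tag{7}$$

To see this, drop the index $t$ and let $G=AF^{-1}$. Then $\|G\|_{\rm op}\le\frac14$ and $B=G(I+G)^{-1}$, which gives the first bound. Also, $G=(I-B)^{-1}-I$. The projection $S$ of $B$ onto $\mathbb S_+$ satisfies $\|S\|_{\rm op}\le\frac13$. Hence $\tilde S=(I-S)^{-1}-I$ lies in $\mathbb S_+$, and the resolvent identity gives $\|G-\tilde S\|\le\frac94\delta$. Since $F^TA=F^TGF$,

$$\frac{\rho(\bar x)}{4\Lambda}=\operatorname{dist}(F^TA,\mathbb S_+)\le\|F^T(G-\tilde S)F\|\le C\delta .$$

*Step 2 – a change of variables.* Let $\Phi$ be the envelope of

$$\phi(\boldsymbol y)=\max_{\boldsymbol x\in\mathcal C_0}\Big\{\langle\boldsymbol y,q(\boldsymbol x)\rangle-\tfrac12\|q(\boldsymbol x)\|^2\Big\},$$

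and let $\boldsymbol U=\boldsymbol Y+\Omega^{-1}q(\boldsymbol X)$. If decoding is correct then $q(\boldsymbol X)\in\partial\phi(\boldsymbol Y)$, and so $\nabla\Phi(\boldsymbol U)=q(\boldsymbol X)$ by (6).

For live $t$, put $\xi_t=X_t-\bar x_t$ and $\bar u_t=f(\bar x_t)+q(\bar x_t)/w_t$. Cells are convex, $\sigma^{1/4}\ell=\sigma$, and $\ell^2\le\sigma$. Therefore

$$\frac{q(X_t)-q(\bar x_t)}{w_t}=A_t\xi_t+O(\sigma),\qquad U_t-\bar u_t=(F_t+A_t)\xi_t+\sigma W_t+O(\sigma). \tag{8}$$

Thus $f(X_t)$ can be estimated from $U_t$ with mean squared error $O(\sigma^2)$. The same is true for irregular $t$, where $\|U_t-Y_t\|\le\sigma$.

Let $\tilde{\boldsymbol Y}$ be a second channel output for $\boldsymbol X$, with independent noise. The Gaussian maximum entropy bound gives

$$\mathsf I(\boldsymbol X;\boldsymbol Y)\le\mathsf I(\boldsymbol X;\boldsymbol U)+\mathsf h(\tilde{\boldsymbol Y}\mid\boldsymbol U)-\mathsf h(\sigma\boldsymbol W)\le\mathsf I(\boldsymbol X;\boldsymbol U)+Cn. \tag{9}$$

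For live $t$, define the residual

$$\Delta_t(\boldsymbol u)=\frac{\nabla_t\Phi(\boldsymbol u)-q(\bar x_t)}{w_t}-B_t(u_t-\bar u_t),$$

where $\nabla_t$ is the gradient with respect to $u_t$. If decoding is correct, (8) gives $\Delta_t(\boldsymbol U)=-\sigma B_tW_t+O(\sigma)$. In any case, $\nabla\Phi(\boldsymbol U)$ lies in the convex hull of $q(\mathcal C_0)$, so a decoding error adds only $O(\ell)$. Hence

$$\mathbb E\|\Delta_t(\boldsymbol U)\|^2\le C(\sigma^2+\varepsilon_0\ell^2). \tag{10}$$

*Step 3 – a weighted heat flow.* For $s\ge0$, obtain $\boldsymbol U(s)$ from $\boldsymbol U$ by adding independent Gaussian noise of covariance $\min\{s/w_t,\ell^2\}I$ at every live position. Let $\nu_s$ be its density. Call a live position *active* if $s<w_t\ell^2$.

Let $\zeta_t=w_t^{-1}\nabla_t\log\nu_s$ at active positions, and $\zeta_t=0$ at all others. Except at finitely many values of $s$, we have $\partial_s\nu_s=\frac12\operatorname{div}(\nu_s\boldsymbol\zeta)$. The density $\nu_s$ is a finite mixture of non-degenerate Gaussians and $\Delta_t$ is Lipschitz, which justifies the differentiations and integrations by parts below.

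With expectations taken under $\nu_s$, define

$$J_t(s)=w_t\,\mathbb E\|\zeta_t\|^2,\qquad\mathcal J=\sum_t\int_0^\infty J_t(s)\,ds .$$

De Bruijn's identity gives $\mathsf h(\boldsymbol U(\infty))-\mathsf h(\boldsymbol U)=\mathcal J/2$. Each symbol of $\boldsymbol U(\infty)$ has variance $O(\ell^2)$, and so

$$\mathsf I(\boldsymbol X;\boldsymbol U)=\mathsf h(\boldsymbol U)-\mathsf h(\sigma\boldsymbol W)\le n_0d\log\frac\ell\sigma-\frac{\mathcal J}2+Cn. \tag{11}$$

*Step 4 – an upper bound on the residual.* For live $t$, let

$$m_t(s)=w_t\,\mathbb E\|\Delta_t\|^2,\qquad b_t(s)=w_t\,\mathbb E\|\Delta_t'\boldsymbol\zeta\|^2,$$

where $\Delta_t'\boldsymbol\zeta=w_t^{-1}(\nabla^2\Phi\,\boldsymbol\zeta)_t-B_t\zeta_t$. Since $\nabla^2\Phi\,\Omega^{-1}\nabla^2\Phi\preceq\Omega$ and $\|B_t\|_{\rm op}\le1$,

$$\sum_{t\text{ live}}b_t(s)\le4\,\mathbb E\big[\boldsymbol\zeta^T\Omega\boldsymbol\zeta\big]=4\sum_tJ_t(s).$$

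Integration by parts gives

$$\frac{dm_t}{ds}=-w_t\,\mathbb E\langle\Delta_t,\Delta_t'\boldsymbol\zeta\rangle\le\sqrt{m_tb_t}.$$

With $s_t=w_t\sigma^2$, it follows that

$$\frac{d}{ds}\,\frac{m_t}{s+s_t}\le\frac{\sqrt{m_tb_t}}{s+s_t}-\frac{m_t}{(s+s_t)^2}\le\frac{b_t}{2}-\frac{m_t}{2(s+s_t)^2}.$$

Integrate over $s$, sum over $t$, and bound $m_t(0)/s_t$ by (10). This gives

$$\sum_{t\text{ live}}\int_0^\infty\frac{m_t(s)}{(s+s_t)^2}\,ds\le4\mathcal J+Cn\Big(1+\frac{\varepsilon_0}{\sqrt\sigma}\Big). \tag{12}$$

*Step 5 – a lower bound on the residual.* By separation, there is a matrix $M_t$ with $\|M_t\|\le1$ and $\langle M_t,B_t-S\rangle\ge\delta_t$ for all $S\in\mathbb S_+$. The Jacobian of $\Delta_t$ with respect to $u_t$ is $w_t^{-1}(\nabla^2\Phi)_{tt}-B_t$, and its first term is in $\mathbb S_+$ almost everywhere. Thus, while $t$ is active,

$$\delta_t\le-\mathbb E\Big\langle M_t,\frac{\partial\Delta_t}{\partial u_t}\Big\rangle=\mathbb E\langle\Delta_t,M_t\nabla_t\log\nu_s\rangle\le\sqrt{m_tJ_t}.$$

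Divide by $s+s_t$ and integrate over $0\le s\le w_t\ell^2$. The weight $w_t$ cancels on the left, and we obtain

$$2\delta_t\log\frac\ell\sigma\le\frac12\int_0^\infty\frac{m_t}{(s+s_t)^2}\,ds+\frac12\int_0^\infty J_t\,ds .$$

Summing over $t$ and using (12) gives

$$2\log\frac\ell\sigma\sum_{t\text{ live}}\delta_t\le\frac52\mathcal J+Cn\Big(1+\frac{\varepsilon_0}{\sqrt\sigma}\Big).$$

Combine this with (7), (9) and (11). Recall that $\log(\ell/\sigma)=L/4$, and that dead positions have $\rho=1$ and are not counted in $n_0$. The result is

$$\mathsf I(\boldsymbol X;\boldsymbol Y)\le nd\log\frac\ell\sigma-cL\sum_{t\text{ live or dead}}\mathbb E\rho(X_t)+Cn\Big(1+\frac{\varepsilon_0}{\sqrt\sigma}\Big). \tag{13}$$

*Step 6 – averaging over the cells.* Now let the codeword be uniform on $\mathcal C$. Its sequence of $\ell$-cells has entropy at most $n\mathsf H([\bar X]_\ell)$, and the mean of $\varepsilon_0$ is at most $\varepsilon\le\sqrt\sigma$. Apply Fano's inequality in each subcode and average (13). With $\mathcal G$ the event that $[\bar X]_\ell$ is regular,

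$$(1-\varepsilon)R\le\mathsf H([\bar X]_\ell)+d\log\frac\ell\sigma-cL\,\mathbb E\big[\rho(\bar X)\mathbb 1_{\mathcal G}\big]+C. \tag{14}$$

Given $[\bar X]_{1/L}$, the cell $[\bar X]_\ell$ takes at most $C(L\ell)^{-d}$ values. On $\mathcal G^c$ it takes at most $\sigma^{1/4}\ell^{-d}\le e^{-L/8}(L\ell)^{-d}$ values. Therefore

$$\mathsf H([\bar X]_\ell)\le\mathsf H([\bar X]_{1/L})+d\log\frac1{L\ell}-\frac L8\,\mathbb P(\mathcal G^c)+C.$$

Since $\rho\le d\Lambda$, substituting this into (14) and decreasing $c$ proves (1). ∎

## Appendix B: Proofs for Section IV

### A. Proof of Theorem 5

The first lemma shows that a small defect for all channels forces the symbols into a small set.

**Lemma 8.** *Let $\psi$ be a feature map of dimension $D$, let $\bar X\in\mathcal X$ have finite support, and set*

$$a=\sup_{f\in\mathcal F_k}\inf_H\mathbb E\rho_{f,H\psi}(\bar X).$$

*Then*

$$\mathsf H([\bar X]_{1/L})\le\log D+d\log L+\frac dk\log\max\Big\{a,\frac1L\Big\}+C.$$

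*Proof.* The main task is to show that, for every $r\in(0,1]$,

$$\text{some }CD\text{ of the }r\text{-cells contain }\bar X\text{ with probability at least }1-Ca/r^k. \tag{15}$$

*Shears.* Let $\theta=c_0r^k$ for a small constant $c_0$, and let $i^+=i+1$ modulo $d$. A *color* is a pair $(i,\xi)\in\{1,\dots,d\}\times\{\pm1\}$. Its shear is $F_{i,\xi}=I+\xi\theta\,e_ie_{i^+}^T$.

For a $d\times d$ matrix $A$, define a color $\chi(A)=(i,\xi)$ as follows. The index $i$ is the first maximizer of $A_{ii}$. The sign $\xi$ is that of $A_{i^+i}-A_{ii^+}$, with $\xi=1$ if this difference is zero. We claim that

$$\operatorname{dist}\big(F_{\chi(A)}^TA,\mathbb S_+\big)\ge c\,\theta\|A\|. \tag{16}$$

Assume $\|A\|=1$. The entries $(i^+,i)$ and $(i,i^+)$ of $F_{i,\xi}^TA$ differ by $A_{i^+i}-A_{ii^+}+\xi\theta A_{ii}$. This proves (16) if $A_{ii}\ge1/(2d)$. Otherwise $\operatorname{Tr}A<\frac12$, and every $P\in\mathbb S_+$ satisfies

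$$1-\|A-P\|\le\|P\|\le\operatorname{Tr}P\le\tfrac12+\sqrt d\,\|A-P\|.$$

Then $\operatorname{dist}(A,\mathbb S_+)\ge1/(2+2\sqrt d)$. Since $\|F_{i,\xi}^TA-A\|\le\theta$, (16) follows for small $c_0$.

*A random channel.* Split the cubes of side $r$ into $2^d$ classes according to the parities of their indices, and fix one class. Give each cube $Q$ of this class an independent uniform color. Let $F_Q$ be its shear and $z_Q$ its center. Let $\eta$ be a smooth function that equals $1$ on $[-0.6,0.6]^d$ and is supported in $(-1,1)^d$. Define

$$f(x)=x+\sum_Q\eta\Big(\frac{x-z_Q}r\Big)(F_Q-I)(x-z_Q).$$

The summands have disjoint supports. For $1\le j\le k+1$, their derivatives of order $j$ are $O(\theta r^{1-j})=O(c_0)$. Thus $f\in\mathcal F_k$ for small $c_0$, and $f'=F_Q$ on $Q$.

*Counting.* List the cells of this class that have positive probability, in decreasing order $\pi_1\ge\dots\ge\pi_M$, and put $\pi_{M+1}=0$. Fix a point $x_j$ in the $j$th cell. Say that $H$ *fails at $j$* if $\chi(H\psi'(x_j))$ equals the color of that cell. In this case $\rho_{f,H\psi}(x_j)\ge c\theta$, by (16) and Definition 1.

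The first $j$ values of $\chi$ are determined by the signs of at most $d^2j$ linear forms in $H\in\mathbb R^{dD}$. For $u\ge v$, a family of $u$ linear forms on $\mathbb R^v$ has at most $\sum_{i\le v}2^i\binom ui\le(2eu/v)^v$ sign patterns in $\{-,0,+\}^u$. So for $j\ge D$, at most $(2edj/D)^{dD}$ sequences of values occur.

A fixed sequence agrees with the random colors in fewer than $j/(4d)$ places with probability at most $e^{-j/(16d)}$, by the Chernoff bound. If $j_0=C_0D$ for a large integer constant $C_0$, then

$$\sum_{j\ge j_0}(2edj/D)^{dD}e^{-j/(16d)}\le\tfrac12 .$$

Hence, with probability at least $\frac12$, every $H$ fails in at least $j/(4d)$ of the first $j$ cells, for all $j_0\le j\le M$. On this event, summation by parts gives

$$\inf_H\sum_j\pi_j\rho_{f,H\psi}(x_j)\ge c\theta\sum_{j\ge j_0}j(\pi_j-\pi_{j+1})\ge c\theta\sum_{j\ge j_0}\pi_j .$$

Now draw each $x_j$ from the conditional law of $\bar X$ in its cell, independently of the colors. An infimum of expectations is at least the expectation of the infimum. Therefore

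$$a\ge\mathbb E_f\inf_H\mathbb E_{\{x_j\}}\sum_j\pi_j\rho_{f,H\psi}(x_j)\ge c\theta\sum_{j\ge j_0}\pi_j .$$

Summing over the $2^d$ classes proves (15).

*The entropy.* Let $r_0=\max\{a,1/L\}^{1/k}\ge1/L$, and let $r_i=2^ir_0$. Call the $r_i$-cells provided by (15) *heavy*. If $r_i>1$, call all of the at most $2^d$ cells heavy.

Let $T$ be the least $i\ge0$ for which $\bar X$ lies in a heavy $r_i$-cell. Then $\mathbb P(T>i)\le C2^{-i}$, so $\mathbb ET$ and $\mathsf H(T)$ are $O(1)$. Given $T=i$, the cell $[\bar X]_{1/L}$ takes at most $CD(Lr_i)^d$ values. Thus $\mathsf H([\bar X]_{1/L})\le\log D+d\log(Lr_0)+C$. ∎

**Lemma 9.** *Every polynomial model $q$ of degree $p\le L$ is regular.*

*Proof.* Let $\lambda=\sigma^{-1/2}/(8d)$. Call $x\in[-2,2]^d$ *bad* if $|\partial_ig(x)|>\lambda|g(x)|$ for some $i$ and some partial derivative $g$, of any order, of a component of $q$.

On a line in direction $i$, either $g$ vanishes identically, or $\partial_ig/g=\sum_j(x_i-z_j)^{-1}$, where the sum is over at most $p$ complex roots. So the inequality holds only within distance $p/\lambda$ of a root, which is a set of length at most $2p^2/\lambda$. There are $O(p^d)$ choices of $(g,i)$. Hence the bad set has volume at most $Cp^{d+2}/\lambda\le\sigma^{1/4}$.

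Suppose the cube of an $\ell$-cell contains a point $\bar x$ that is not bad. By induction, each entry $g$ of $q'$ satisfies $|\partial^\beta g(\bar x)|\le\lambda^{|\beta|}|g(\bar x)|$ for all $\beta$. Taylor's formula then gives, throughout the cube,

$$|g(x)-g(\bar x)|\le(e^{d\lambda\ell}-1)|g(\bar x)|\le\tfrac14\sigma^{1/4}|g(\bar x)|.$$

So the cell is regular. The cubes of the irregular cells are therefore contained in the bad set, and there are at most $\sigma^{1/4}\ell^{-d}$ of them. ∎

*Proof of the upper bounds in Theorem 5.* Let $\psi$ be regular, and take a codebook with $\sup_{f\in\mathcal F_k}\inf_Hp_{\mathcal C}(f,H\psi)<\varepsilon\le\sqrt\sigma$. For each $f$, Proposition 4 applies to some $H$. Taking the supremum over $f$, inequality (1) holds with $a$ in place of the mean defect. By Lemma 8,

$$(1-\varepsilon)R\le dL+\log D-\frac dk\log L+\Big[\frac dk\log_+(La)-cLa\Big]+C.$$

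The bracket is bounded above by a constant. Let $\varepsilon\to0$, and recall that the Shannon capacity is at most $dL+C$. This proves part 1.

The upper bound in part 3 follows because $\psi_{\rm lin}$ is regular. The upper bound in part 2 follows from Lemma 9 if $p\le L$. If $p>L$, then $D\ge cL^d$ and the Shannon bound suffices. ∎

*Proof of the lower bounds in Theorem 5.* For part 3, let $E$ be the ball of radius $1/L$ about the origin. If $\|H-f'(0)\|\le C/L$, then the pair $(f,H\psi_{\rm lin})$ is admissible with $P=f'(0)^Tf'(0)$, $K=O(1)$ and $\theta=O(1/L)$. Proposition 2 gives the rate $dL-d\log L-C$.

For part 2, we use the following form of Jackson's theorem [17]. Suppose $g\in C^{k+1}(\mathbb R^d)$ is supported in the ball of radius $2$, and its derivatives up to order $k+1$ are bounded by $M$. Then for every $p\ge2$ there is a polynomial $g_p$ of degree at most $p$ such that, on that ball,

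$$|\partial^\alpha(g-g_p)|\le CMp^{|\alpha|-k-1}\qquad\text{for }|\alpha|\le2 .$$

For $p=1$ the same bound holds with $g_p=0$.

Let $E$ be the ball of radius $r=\min\{\frac12,pL^{-1/k}\}$ about the origin, and let $f_k$ be the Taylor polynomial of $f$ of degree $k$ at $0$. Apply the theorem to each component of $g(z)=\eta_0(z)(f-f_k)(rz)$. Here $\eta_0$ is a fixed smooth cutoff that equals $1$ on the unit ball and is supported in the open ball of radius $2$. We may take $M=O(r^{k+1})$.

The polynomial $q(x)=f_k(x)+g_p(x/r)$ has degree at most $p$. On $E$, its second derivatives are $O(1)$, and

$$\|q'-f'\|\le C(r/p)^k\le C/L .$$

So $(f,q)$ is admissible with $P(z)=f'(z)^Tf'(z)$, $K=O(1)$ and $\theta=O(1/L)$, uniformly over $f\in\mathcal F_k$. Proposition 2 gives the rate $dL+d\log r-C$. Since $cp^d\le D\le Cp^d$, this is the claimed bound. ∎

### B. Proof of Theorem 6

*Upper bound.* For $q\in\mathcal F_1$, every $\ell$-cell is regular, and $\rho=\rho_{f,q}$ is $C$-Lipschitz. Both properties also hold for $q(x)=Hx$, uniformly over $H\ne0$. In either case, the Gibbs variational inequality gives

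$$\mathsf H([\bar X]_{1/L})-cL\,\mathbb E\rho(\bar X)\le\log\sum_Qe^{-cL\inf_Q\rho}\le\log\Big(CL^d\int_{\mathcal X}e^{-cL\rho}\,dx\Big), \tag{17}$$

where $Q$ ranges over the $1/L$-cells. For the second inequality, consider the $1/L$-neighborhoods of the cells in $\mathcal X$. They have volume at least $cL^{-d}$ and bounded overlap, and $L\rho$ varies by $O(1)$ on each. Substituting (17) into (1) proves the upper bound.

*Lower bound.* Let $E_\theta=\{\rho\le\theta\}$ and $V=e^{\mathsf C(f,q)-dL}$. The smallest singular value of $f'^Tq'$ is at least $\Lambda^{-2}$. Hence there is a constant $\theta_0>0$ such that, for $\theta\le\theta_0$ and at every point of $E_\theta$, the projection of $f'^Tq'$ onto $\mathbb S_+$ is within $C\theta$ of it and is at least $\frac12\Lambda^{-2}I$. Proposition 2 then gives, for a constant $C_3$,

$$\operatorname{vol}(E_\theta)\le Ve^{C_3(1+\theta L)}.$$

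After increasing $C_3$, this also holds for $\theta>\theta_0$, because $V\ge e^{-dL}$. Therefore

$$\int_{\mathcal X}e^{-2C_3L\rho}\,dx=\int_0^\infty2C_3L\,e^{-2C_3L\theta}\operatorname{vol}(E_\theta)\,d\theta\le2e^{C_3}V,$$

which is the lower bound.

Finally, both integrals in the theorem tend to $\operatorname{vol}\{\rho=0\}$ as $\sigma\to0$. This proves the last assertion. ∎

### C. Proof of Theorem 7

The Jacobian of $f$ has determinant $1$, so $f\in\mathcal F_1$ for some $\Lambda$ depending on $\gamma$.

*Lower bound.* We have $\|f'(x)-I\|\le C|x|^2$. Apply Proposition 2 with $H=P=I$, with $E$ the disk of radius $L^{-1/2}$, and with $\theta=C/L$. The resulting rate is $2L-\log L-C$.

*Upper bound.* By (1) and (17), it suffices to prove that

$$\int_{\mathcal X}e^{-cL\rho}\,dx\le C/L\qquad\text{uniformly over }\|H\|=1, \tag{18}$$

where $\rho(x)=\operatorname{dist}(H^Tf'(x),\mathbb S_+)$.

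Write $x=\sqrt u\,e^{\mathrm i\alpha}$, so that $dx=\frac12\,du\,d\alpha$. The map $f$ commutes with rotations, so changing $\alpha$ amounts to conjugating $H$ by a rotation. It is therefore enough to bound the integral over $u\in[0,1]$ at $\alpha=0$. There the Jacobian is $F(u)=e^{\gamma uJ}S(u)$, where

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad S(u)=\begin{pmatrix}1&0\\2\gamma u&1\end{pmatrix}.$$

Differentiating, and using $SJ^T=J^TS^{-T}$, we obtain

$$\frac{dF}{du}J^T=\gamma FS^{-1}\begin{pmatrix}0&-1\\3&0\end{pmatrix}SJ^T=\gamma F\Sigma,\qquad\Sigma\triangleq S^{-1}\begin{pmatrix}1&0\\0&3\end{pmatrix}S^{-T}\succeq cI.$$

Let $g(u)=\operatorname{Tr}(H^TF(u)J^T)$. Symmetric matrices are orthogonal to $J$, so $|g|\le\sqrt2\,\rho$.

Let $P$ be the projection of $H^TF$ onto $\mathbb S_+$. Since $\operatorname{Tr}P\ge\|P\|\ge\Lambda^{-1}-\rho$,

$$\frac1\gamma\frac{dg}{du}=\operatorname{Tr}(H^TF\Sigma)\ge\operatorname{Tr}(P\Sigma)-C\rho\ge c-C\rho .$$

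Hence there is a constant $\rho_0>0$ such that $\gamma^{-1}dg/du\ge c$ wherever $\rho\le\rho_0$.

The function $\rho$ is $C$-Lipschitz in $u$. So $[0,1]$ splits into $O(1)$ intervals, on each of which either $\rho\ge\rho_0/2$ or $\rho\le\rho_0$. An interval of the first kind contributes at most $e^{-cL}$ to the integral. On an interval of the second kind, $g$ is monotone with slope bounded away from zero, and the contribution is at most $\int e^{-cL|g(u)|}\,du\le C/L$. This proves (18). ∎
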